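# Minimum AoI in Two-User Noise-Free MIMO Broadcast Channels with $N<M<2N$: A Closed Form to Within Four Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the age of information (AoI) of two users served over a noise-free MIMO broadcast channel by linear precoding with perfect channel state information. The transmitter has $M$ antennas, each user has $N$ antennas, and each update has $B$ symbols. For $N<M<2N$ and $B>N$, Feng and Yang determined the minimum summed average AoI to within a factor of two. We prove that in this regime the minimum is at least $\lambda(M/N)B/N-1$, where $\lambda(m)=\min\{4,\ 4/m+2-m/2\}$, and that it exceeds this bound by less than four slots. The bound is exact whenever $N\mid B$ and $M\mid 4B$. For long updates, serving the users alternately is therefore asymptotically optimal if and only if $M/N<2\sqrt3-2$. Above this threshold, it is asymptotically optimal for each user to alternate between a fast update and a slow one.

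## I. Introduction

The Age of Information (AoI) of a receiver is the time since the generation of its freshest update [3]. It depends on both the frequency and the delay of updates, so keeping a channel busy need not minimize it [4].

Several works ask how two users should share a channel to stay fresh. Orthogonal and non-orthogonal access are compared in a queueing model in [5], and adaptive switching between them is studied in [6]. Optimal cyclic schedules for two sources served one at a time are derived in [7].

Feng and Yang [1] introduced the noise-free MIMO broadcast model with $B$-symbol updates. For two users, they gave formulas for the minimum summed average AoI except when $N<M<2N$ and $B>N$. In that case they proved a lower bound of $\lceil 2B/N\rceil$ and proposed an alternating scheme with AoI $4B/N+O(1)$. The difficulty is that serving one user at full rate leaves $M-N$ spare dimensions. Using them raises the update frequency but lengthens the delays.

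Recently, Feng, Gong and Zhang [2] expressed the optimum, for any number of users, as the minimum cycle mean of a finite graph that grows with the parameters. This gives an algorithm for each parameter tuple. They also derived structural lower bounds, solved a family of systems in which every update takes the least possible number of slots, and solved the two-user system with $(M,N,B)=(9,7,12)$.

In this work, we obtain a formula for the whole two-user regime $N<M<2N$. Our contributions are as follows.

First, we determine the optimum to within four slots for every $B$. For every antenna pair, we determine it exactly for infinitely many $B$.

Second, we show how far the scheme of [1] can be improved. It is asymptotically optimal below the antenna ratio $2\sqrt3-2$, although this means leaving almost a third of the channel unused near that ratio. Above it, a *fast–slow* scheme is asymptotically optimal.

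Finally, we develop a converse that reaches the threshold. A Lagrangian identity reduces the problem to a sum of costs over pairs of consecutive updates. Some of these costs are negative, and we show by discharging that nearby updates always pay for them.

*Notation:* We write $t_+=\max\{t,0\}$, and $|J|$ for the length of an interval $J$.

## II. Problem Formulation

We use the $(2,M,N,B)$ system of [1]. At the beginning of every slot, each of two independent sources generates an update of $B$ symbols for its own user. In slot $t$, user $k$ observes
$$\mathbf y_t^{(k)}=\mathbf H_t^{(k)}\mathbf x_t,$$
where $\mathbf H_t^{(k)}$ is an $N\times M$ matrix. Every submatrix of the stacked channel matrix has full rank, and all parties know this matrix at the beginning of the slot.

The input $\mathbf x_t$ is linear in the updates generated so far. Its coefficients may depend on the channel history and on randomization, but not on the update values. By inverting a square submatrix, the transmitter can deliver $n_k$ raw symbols to user $k$ whenever $n_1,n_2\le N$ and $n_1+n_2\le M$.

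If the freshest update decoded by user $k$ by the end of slot $t$ was generated in slot $t'$, its AoI is $\delta_t^{(k)}=t-t'+1$. The initial AoIs are finite. The summed average AoI is
$$\Delta=\sum_{k=1}^2\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\sum_{t=1}^T\delta_t^{(k)}\Big],$$
and $\Delta^*$ is its infimum over all policies.

## III. Main Results

Let $m^*=2\sqrt3-2\approx1.464$. For $1<m<2$, define
$$\lambda(m)=\min\Big\{4,\ \frac4m+2-\frac m2\Big\}.$$
The two terms agree at $m^*$, and the second is smaller for $m>m^*$.

**Theorem 1.** *For $(2,M,N,B)$ systems with $N<M<2N$, let $m=M/N$. Then*
$$\lambda(m)\frac BN-1\ \le\ \Delta^*\ <\ \lambda(m)\frac BN+3. \tag{1}$$
*The lower bound is attained in the following cases:*

*(i) If $m<m^*$ and $N\mid B$, then $\Delta^*=\frac{4B}N-1$.*

*(ii) If $m>m^*$, $N\mid B$ and $M\mid4B$, then $\Delta^*=\frac{4B}M+\frac{2B}N-\frac{MB}{2N^2}-1$.*

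Since the scheme of [1, Theorem 3] has AoI $4B/N+O(1)$, we obtain the following.

**Corollary 1.** *Fix $N<M<2N$ and let $B\to\infty$. The ratio of the AoI of that scheme to $\Delta^*$ tends to $4/\lambda(m)$. This limit equals $1$ if and only if $m<m^*$, and its supremum over $m$ is $4/3$.*

Section IV presents the achievable schemes and Section V the converse. Its main technical step is proved in the Appendix.

## IV. Achievable Schemes for Theorem 1

Throughout this section, $n=\lceil B/N\rceil$.

### A. Achievable Scheme for $m<m^*$

As in [1], serve the users alternately, each with a new update for $n$ slots. Each AoI cycles through $n,\dots,3n-1$, so $\Delta=4n-1<4B/N+3$. If $N\mid B$, this is the value in (i).

### B. Achievable Scheme for $m>m^*$

**Definition 1 (Fast–slow updating).** Use frames of $L=\max\{\lceil4B/M\rceil,2n\}$ slots. User 1 receives a fast update in the first $n$ slots and a slow update in the remaining $L-n$ slots. User 2 receives a slow update in the first $L-n$ slots and a fast update in the last $n$ slots. Each update is generated at the beginning of its window.

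To check feasibility, give a fast update $B/n$ symbols per slot, and offer the other user $\min\{N,M-B/n\}$ symbols in those slots. In the middle $L-2n$ slots, offer each user $M/2$ symbols. Each slow update is then offered at least $\min\{nN,\,LM/2-B\}\ge B$ symbols. The constraints form a flow network with integer capacities, so an integral allocation exists [8].

Over a period, each AoI runs through $n,\dots,L-1$ and through $L-n,\dots,L-1$. Hence
$$\Delta=L+2n-\frac{2n^2}{L}-1. \tag{2}$$
At $(L,n)=(4B/M,B/N)$, this equals $\lambda(m)B/N-1$, which gives (ii).

On the cone $0\le n\le L/2$, the two partial derivatives of (2) are nonnegative and sum to at most $3$. Rounding up therefore costs less than $3$ when $L=\lceil4B/M\rceil$. Otherwise $L=2n$, and $\Delta=3n-1<\lambda(m)B/N+2$ because $\lambda(m)>3$. This proves the upper bound in (1).

**Example.** In the $(2,3,2,6)$ system, the numbers of symbols per slot are
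$$\text{user 1: }(2,2,2\mid 2,1,1,1,1),\qquad \text{user 2: }(1,1,1,1,2\mid2,2,2).$$
This gives $\Delta=43/4$, which is optimal by Theorem 1. The bounds in [1] are $6\le\Delta^*\le11$.

## V. Converse of Theorem 1

### A. Reduction to Fluid Schedules

**Definition 2 (Fluid schedule).** A fluid schedule serves two users in continuous time, each at rate at most $1$, with total rate at most $m$. Each user has a sequence of *jobs*. These are closed intervals $J=[s_J,f_J]$ with disjoint interiors, in each of which the user receives one unit of service. The user's age at time $t$ is $t-s_J$, where $J$ is its last finished job.

**Theorem 2.** *For $1<m<2$, every periodic fluid schedule has summed average age at least $\lambda(m)$.*

The first two steps of the next proof are due to [2, Theorem 3.1 and Proposition 3.4]. We include them for completeness.

**Lemma 1.** *Theorem 2 implies the lower bound in (1).*

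*Proof.* Fix a horizon $T$ and a realization of the channel and the randomization. Retain the updates that reset an AoI by slot $T$. The *window* of such an update runs from its generation slot to its decoding slot.

For a set $\mathcal J$ of retained updates, let $n_t$ count the users having a window from $\mathcal J$ that contains slot $t$. Reveal the outputs of these users in each slot, together with all updates outside $\mathcal J$. The updates in $\mathcal J$ can then be decoded in order of generation, since outputs preceding an update's generation depend only on earlier updates. Comparing dimensions gives
$$B|\mathcal J|\le\sum_t\min\{M,Nn_t\}.$$
By the max-flow min-cut theorem [8], every retained update can be allocated $B$ symbols inside its window, with at most $N$ per user and $M$ in total in each slot.

Spread each allocation evenly over its slot, and cut each user's cumulative service into consecutive blocks of $B$ symbols. A user's windows have increasing left and right endpoints, so its $i$-th block lies in its $i$-th window. With $B/N$ slots as the time unit, the blocks are the jobs of a fluid schedule of length $T'=TN/B$. Start its ages at zero. Measured in slots, the fluid age at time $t+u$, $0\le u<1$, is at most $\delta_t^{(k)}+u$. Thus each slot contributes an area of at most $\delta_t^{(1)}+\delta_t^{(2)}+1$.

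If the fluid area is at most $4T'$, all ages are $O(\sqrt{T'})$. Append one job of length $1$ for each user, and repeat with period $T'+2$. This adds $O(\sqrt{T'})$ to the area. By Theorem 2, the original area is therefore at least $\lambda(m)T'-O(\sqrt{T'})$, uniformly in the realization. This is trivially true if the area exceeds $4T'$. Taking expectations and letting $T\to\infty$ gives $\Delta+1\ge\lambda(m)B/N$. ∎

It remains to prove Theorem 2. A schedule feasible for $m<m^*$ is feasible for $m^*$, so we assume $m\ge m^*$ and write $\lambda=4/m+2-m/2\le4$.

### B. A Normal Form

An *edge* $e=(A,A')$ is a pair of consecutive jobs of one user, called its *ends*. Its *gap* is $[f_A,s_{A'}]$, of length $I\ge0$, and its *span* is $P_e=f_{A'}-s_A$. For a schedule of period $T$, the usual area decomposition [3] turns Theorem 2 into
$$\Phi:=\frac12\sum_eP_e^2-\frac12\sum_J|J|^2-\lambda T\ \ge0,$$
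where all sums are over one period.

**Lemma 2.** *It suffices to prove $\Phi\ge0$ for schedules with the following properties.*

*(P1) Every instant lies in a job.*

*(P2) Suppose consecutive jobs $J,J'$ of one user touch at an interior point of the gap of an edge $(A,A')$ of the other user. Then $A$ lies in the interior of $J$, or $A'$ lies in the interior of $J'$.*

*Proof.* Deleting a job-free interval of length $t$ shortens one span of each user by $t$. Spans are at least $2$, so the area falls by at least $4t\ge\lambda t$. This gives (P1).

If (P2) fails at an instant, then $s_A\le s_J$ and $f_{A'}\ge f_{J'}$. Exchange the users after that instant. The edges become $(A,J')$ and $(J,A')$, and the area changes by $(s_A-s_J)(f_{A'}-f_{J'})\le0$.

Do this at all translates of the instant by multiples of $T$. The result is $T$-periodic up to exchanging the users, and hence $2T$-periodic. Modulo $T$, there is now one fewer instant at which two jobs of one user touch inside a gap of the other. The process therefore terminates. ∎

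### C. Edge Costs

Let $x_J=|J|-1\ge0$ be the *excess* of job $J$. For an edge, let $x,x'$ be the excesses of its ends, and let $z=x+x'$. Let $T_2$ be the time per period covered by two jobs. The rate constraints give $\sum_Jx_J\ge(2-m)T_2$. By (P1),
$$2T=\sum_e\Big(1+\frac z2+I\Big),\qquad 2T_2=\sum_e\Big(1+\frac z2-I\Big).$$

Put $a=4/m$, $\mu=(a^2+2)/4$, $\sigma_m=a-2$ and $\kappa_m=a^2/4-1/2-2/a$. Substituting $P_e=2+z+I$ and expanding gives
$$2\Phi-2\mu\Big(\sum_Jx_J-(2-m)T_2\Big)=\sum_e\Big[\tfrac12(z-\sigma_m)^2+xx'+2I(z-\kappa_m)+I^2\Big]. \tag{3}$$
It suffices to show that the right side is nonnegative.

The ratio
$$\frac{\kappa_m}{\sigma_m}=\frac{a+2+2/a}{4}-\frac1{a(a-2)}$$
increases with $a>2$. If $m\ge8/5$, it is at most $0.525<1/\sqrt2$. Every summand in (3) is then at least $\frac12(\sigma_m-z)^2-(\kappa_m-z)_+^2\ge0$.

Now let $m^*\le m<8/5$. At $m^*$, the two parameters are $\sigma=\sqrt3-1$ and $\kappa=\sqrt3\sigma/2$. Stretch time by $w=\sigma/\sigma_m\ge1$, and **from now on measure all lengths in stretched time**, so that $|J|=w+x_J$. Since $w\kappa_m\le\kappa$, each summand in (3), multiplied by $w^2$, is at least
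$$b_e:=\tfrac12(z-\sigma)^2+xx'+2I(z-\kappa)+I^2. \tag{4}$$
The following result completes the proofs of Theorems 2 and 1.

**Theorem 3.** *If $m^*\le m<8/5$ and (P1), (P2) hold, then $\sum_eb_e\ge0$.*

The proof is given in the Appendix.

## VI. Conclusions and Discussions

For two users with $N<M<2N$, the better of two explicit schemes is always within four slots of the optimum. Their leading terms cross at $M/N=2\sqrt3-2$. Splitting the channel equally gives the coefficient $6/m$, which exceeds that of fast–slow updating by $(2-m)^2/(2m)$. Thus unequal update durations help even though the system is symmetric.

We have not determined the bounded additive term when the divisibility conditions fail. For given parameters, it can be computed by the method of [2].

## Appendix: Proof of Theorem 3

We use the discharging method from graph theory. Each edge starts with balance $b_e$ and each job with balance $0$. We make transfers after which every balance is nonnegative. All choices are made periodically, so the total per period is preserved.

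### A. Preliminaries

We use the constants
$$\sigma\approx0.73205,\qquad \rho=\sigma/2\approx0.36603,\qquad \kappa=1-\rho\approx0.63397,$$
$$\epsilon=\sigma^2=2-m^*\approx0.53590,\qquad \theta=1-\epsilon=\tfrac{\sqrt3}2\epsilon\approx0.46410,$$
$$\nu=\sigma-\kappa=\kappa-\epsilon=\epsilon\rho/2\approx0.09808,\qquad \gamma=\tfrac12-\epsilon+\theta^2\approx0.17949.$$
Note that $2-m\le\epsilon$ and $(2-m)(w+\rho)=\sigma$.

For an edge, let $\zeta=\sigma-z$, $\pi=z+I-1$ and $\omega=z+I-\kappa$. With $h(x)=\epsilon x-x^2/2$, (4) becomes
$$b_e=\pi^2+\sigma\pi+h(x)+h(x')=\omega^2+\tfrac12\zeta^2-(\zeta-\nu)^2+xx'. \tag{5}$$

Two intervals belonging to different users *meet* if they intersect, and *overlap* if their intersection has positive length. We write $J^-$ and $J^+$ for the jobs of the same user before and after $J$.

For jobs $J,A$ of different users, integrate one minus the rate of $J$ over $J\cap A$. After decreasing these numbers if necessary, we obtain *shares* $c_J(A)\ge0$ with
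$$c_J(A)+c_A(J)=(2-m)|J\cap A|,\qquad \sum_Ac_J(A)\le x_J. \tag{6}$$
Let $\mathrm{solo}(A)$ be the time in $A$ not covered by jobs of the other user. Summing (6) gives
$$\sum_Jc_J(A)+\epsilon\,\mathrm{solo}(A)\ \ge\ \ell(A):=(2-m)|A|-x_A=\rho+(m-1)(\rho-x_A). \tag{7}$$

Call $A$ *small* if $x_A<\rho$, and *large* otherwise. Then
$$\rho\le\epsilon-\theta x_A\le\ell(A)\le0.6\ \text{ for small }A,\qquad \sigma-x_A\le\ell(A)\le\rho\ \text{ for large }A. \tag{8}$$
If $A\subseteq J$, then $x_J\ge\max\{x_A,\ell(A)\}\ge\rho$. Thus a small job contains no job of the other user. In particular, a small job meeting the gap of $(A,A')$ lies in $(s_A,f_{A'})$, meets no other gap, and overlaps no jobs other than $A$ and $A'$.

For a large job $S$, we write $X=x_S$, $q=\sigma-X\le\rho$ and $G=\gamma q_+^2<0.025$.

### B. Light Edges and Small Jobs

An edge is *light* if both ends are small and some small job meets its gap. Fix one such job as its *host*.

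**Lemma 3.** *If $J$ hosts $(A,A')$, then $A$ meets the gap of $(J^-,J)$ or lies in the interior of $J^-$. The symmetric statement holds for $A'$ and $J^+$. Hence any edge joining a host to a small job is light.*

*Proof.* We have $s_A<s_J<s_{A'}$, since small jobs are not nested. If $f_A\ge f_{J^-}$, then $A$ meets the gap of $(J^-,J)$. Otherwise (P1) forces $f_{J^-}=s_J$. As $J$ cannot contain $A'$, (P2) puts $A$ in the interior of $J^-$, which is then large. ∎

Define
$$\Gamma(v)=\max_{0\le\xi\le\epsilon/2}(\sqrt3\,\xi v-\xi^2),\qquad \Lambda(v)=\kappa v-\Gamma(v),$$
$$g(v)=\Lambda(v)-h(v)=\nu v+\tfrac12v^2-\Gamma(v),\qquad D(v)=\Lambda(v)+g(v)=\sigma v+\tfrac12v^2-2\Gamma(v).$$
The function $\Gamma$ is convex and superadditive, with $\Gamma'(v)=\min\{3v/2,\theta\}$. On $[0,\rho]$ we have $\sigma v^2\le\Gamma(v)\le\frac34v^2$, where the lower bound comes from $\xi=\sigma v$. Consequently, on this interval,
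$$\Lambda'>0,\qquad g'\le\nu\le D',\qquad 0\le g(v)\le\min\{\nu v,\,0.0105\}. \tag{9}$$

**Rule 1.** A light edge with host $J$ receives $\Lambda(x_J)$ from $J$. It pays each end $A$ the amount
$$h(x_A)+2\nu(x_A-c+R)-\Lambda(c), \tag{10}$$
where $c=c_A(J)$ and $R$ is the distance between the intervals $A$ and $J$.

**Rule 2.** Every other edge pays each small end $J$ its *claim*:

- If $J$ hosts $(A,A')$, put $u=c_J(A)$ and $v=x_J-u$. The claim is $D(v)$ on $(J^-,J)$ and $D(u)$ on $(J,J^+)$.
- If $J$ is not a host, the claim is $\nu x_J$ when the other end is large, and $0.0105$ when it is small.

**Lemma 4.** *After Rules 1 and 2, all light edges and small jobs have nonnegative balance.*

*Proof.* For a light edge, put $U=(x-c+R)+(x'-c'+R')\ge0$ and $C=c+c'+x_J$, where primes refer to the second end. Apply (7) to the host, using $\mathrm{solo}(J)\le I-R-R'$ and $1/\epsilon=1+\sqrt3/2$. This gives $\pi\ge U-\frac{\sqrt3}2C$. For $0\le\xi\le\epsilon/2$,
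$$\pi^2+\sigma\pi\ge(\sigma-2\xi)\pi-\xi^2\ge2\nu U-\kappa C+\sqrt3\,\xi C-\xi^2.$$
Maximizing over $\xi$, and using (5) and the subadditivity of $\Lambda$, settles the edge.

Next consider a host $J$ of $(A,A')$, with $x=u+v$. The job $A'$ misses the gap of $(J^-,J)$, and $A$ misses the gap of $(J,J^+)$. So its share $c$ in (10) is at most $u$ on the left and at most $v$ on the right. Since (10) decreases in $c$, there are three cases.

- If both its edges are light, its balance is at least
$$2h(x)+2\nu x-\Lambda(u)-\Lambda(v)-\Lambda(x)=\Gamma(u)+\Gamma(v)+\Gamma(x)-x^2\ge(\tfrac32\sigma-1)x^2\ge0.$$
- If only one is light, say the right one, its balance is at least
$$h(x)+2\nu u-\Lambda(v)+D(v)-\Lambda(x)=2\nu u+g(v)-g(x)\ge0.$$
- If neither is light, its balance is $D(u)+D(v)-\Lambda(x)\ge0$.

Finally, consider a small non-host. If both its edges are light, their hosts are distinct, so the two shares sum to at most $x$. The first case then applies without the payment $\Lambda(x)$. If just one edge is light, (10) is at least $-g(x)$, and the claim on the other edge covers this by (9). If neither is light, the job only receives claims. ∎

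### C. Mixed Edges

An edge is *mixed* if it has one small end and one large end.

**Lemma 5.** *Consider a mixed edge whose small end has excess $x=p+v$, with $p,v\ge0$, and claims at most $\nu p+D(v)$. Let $V$ be $b_e$ minus this claim. Then:*

*(i) $V\ge-G$.*

*(ii) For $\beta\in\{\rho,\frac12\}$ and $\nu_\beta=\beta\epsilon/2-\nu$,*
$$V\ge\beta(p+\epsilon I)+\tfrac12q^2-(q+\nu_\beta)_+^2.$$

*Proof.* By (4),
$$b_e=\tfrac12q^2+\tfrac12x^2+\sigma x-2qx+2I(\nu-q+x)+I^2.$$

(i) The claim is at most $D(x)$ by (9). With $t=q-I$,
$$V\ge t^2-\tfrac12q^2+2\nu I+2\Gamma(x)-2xt.$$
If $q\le0$, then $t\le q\le0$ and this is nonnegative. If $q>0$, the choice $\xi=t_+/\sqrt3$ gives $\Gamma(x)\ge tx-t^2/3$. Also $2\nu\ge\epsilon q$. Hence
$$V\ge\tfrac13t^2+\epsilon q(q-t)-\tfrac12q^2\ge-\gamma q^2.$$

(ii) Using $\Gamma(v)\ge\sigma v^2$, we get
$$V-\beta(p+\epsilon I)\ge\tfrac12q^2+(x+I)^2-2(q+\nu_\beta)(x+I)+Q,$$
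where
$$Q=(\kappa-\beta)(x-v)+2\nu_\beta x-\tfrac12x^2+(2\sigma-\tfrac12)v^2.$$
It suffices to show $Q\ge0$. This expression is concave in $x\in[v,\rho]$ and nonnegative at $x=v$. At $x=\rho$, it is at least $0.031-0.268v+0.96v^2$ for $\beta=\rho$, and at least $0.008-0.134v+0.96v^2$ for $\beta=\frac12$. Both quadratics have negative discriminant. ∎

Here $\nu_\rho=0$. We write $\nu'=\nu_{1/2}\approx0.03590$ and $\Theta(q)=\frac12q^2-(q+\nu')_+^2$.

Lemma 5 applies to every mixed edge. If the small end $J$ is not a host, take $p=x_J$. If $J$ hosts $(E,E')$, take $p=c_J(E)$ on its left edge, and $p=x_J-c_J(E)\ge c_J(E')$ on its right edge.

### D. Plain Edges and Sponsors

An edge is *plain* if it has a small end, neither end is a host, and no small job meets its gap. By Lemma 3, every non-light edge with two small ends is plain.

The *deficit* $\eta_e$ of a plain edge is the least nonnegative amount that must be added to $b_e$ to cover the claims of its small ends, plus $G$ if it has a large end.

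**Lemma 6.** *If $\eta_e>0$, then $0<I<2\kappa$, $\zeta>0.22$, and $\eta_e\le\theta\zeta/2-0.014$. Moreover, one of the following holds:*

*(a) $\zeta\le0.44$ and $\eta_e\le\theta^2\zeta^2$;*

*(b) both ends are small and $\eta_e\le\zeta/2-0.17-\omega^2$.*

*If an end of $e$ contains a small job $J$, then also $\eta_e\le\nu x_J$.*

*Proof.* By (5), $b_e\ge\frac12\zeta^2-(\zeta-\nu)_+^2+xx'$. We will use $(\zeta-\nu)_+\le\sigma\zeta_+$, which holds for $\zeta\le\rho$.

Suppose both ends are small. Then $xx'\ge\rho(\rho-\zeta)$, so $\zeta\le\frac14$ would give $b_e>0.04$, more than the total claim $0.021$. Thus $\frac14<\zeta\le\sigma$, and
$$\eta_e\le\varphi(\zeta)-\omega^2,\qquad \varphi(\zeta):=(\zeta-\nu)^2-\tfrac12\zeta^2+0.021.$$
By convexity, checking endpoints shows that $\varphi(\zeta)\le\theta^2\zeta^2$ on $[\frac14,0.44]$. In the same way, $\varphi(\zeta)\le\min\{\zeta/2-0.17,\ \theta\zeta/2-0.014\}$ on $[0.44,\sigma]$.

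Suppose instead that the edge is mixed, with small excess $x$. Then $q=\zeta+x\le\rho$, so
$$G+\nu x\le\gamma\zeta^2+(2\gamma\rho+\nu)x\le\gamma\zeta^2+Xx.$$
Therefore
$$\eta_e\le\psi(\zeta):=(\zeta-\nu)_+^2-(\tfrac12-\gamma)\zeta^2\le\theta^2\zeta^2,$$
and $\psi(\zeta)\le0$ for $\zeta\le0.22$. On $[0.22,0.44]$ we have $\theta^2\zeta^2\le\theta\zeta/2-0.014$.

If $I=0$ or $I\ge2\kappa$, then $b_e\ge\frac12\zeta^2+xx'$. By the above, this leaves no deficit for either kind of edge.

Finally, an end containing a small job $J$ is large and has $X\ge\ell(J)\ge\epsilon-\theta x_J$. Thus $2\nu<\zeta\le2\nu+\theta x_J$. The function $\psi$ is convex on $[2\nu,\rho]$, with $\psi(2\nu)<0$ and $\psi(\rho)=\theta^2\rho^2$. Since $\rho-2\nu=\theta\rho$,
$$\eta_e\le\theta\rho(\zeta-2\nu)\le\theta^2\rho\,x_J\le\nu x_J.\qquad∎$$

Let $e=(A,A')$ have positive deficit. Every job meeting its gap is large, and so has length at least $1+\rho>2\kappa$. By (P1), there are two possibilities.

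- One job contains the gap. Call it $S$.
- Two consecutive jobs cover the gap and touch in its interior. By (P2), one of them contains an end of $e$. Call the other $S$.

In both cases $S$ overlaps the gap, and $A$ either lies in $[s_{S^-},f_S]$ or contains $S^-$. The symmetric statement holds for $A'$ and $S^+$.

**Rule 3.** If $S^-$ is small and contained in $A$, it pays $\eta_e$ to $e$. Failing that, if $S^+$ is small and contained in $A'$, it pays. Otherwise $S$ pays, and we say that $S$ *sponsors* $e$.

A small job that pays under Rule 3 lies in a large job. It is therefore not a host, and its shares with hosts vanish, so its receipts (10) are nonnegative. It pays at most once on each side, and by Lemma 6 its claim on the edge joining it to $S$ covers that payment. Thus small jobs remain nonnegative. Plain edges with two small ends are now nonnegative as well.

**Rule 4.** Each mixed edge gives its entire remaining balance, possibly negative, to its large end.

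For a sponsor $S$, let $A$ and $A'$ now denote the first and last of all ends of its sponsored edges. Define
$$r^-=[\ell(A)-c_S(A)]_+,\qquad r^+=[\ell(A')-c_S(A')]_+.$$
Let $I^-,I^+$ be the gap lengths of the two edges of $S$. If $A$ does not contain $S^-$, then (7) gives
$$r^-\le c_{S^-}(A)+\epsilon I^-. \tag{11}$$
If it does, both jobs are large by Rule 3, and $r^-\le\rho$. So $r^-\le x_{S^-}+\epsilon I^-$ in all cases. The same statements hold on the right.

Suppose $S^-$ is small. If it hosts $(E,E')$, then $A\ne E$, because sponsored edges are not light. Whether or not it is a host, (11) therefore gives $r^-\le p+\epsilon I^-$, with $p$ as chosen after Lemma 5. By Lemma 5(ii) and symmetry,
$$\text{a sponsor receives at least }\tfrac12r^\pm+\Theta(q)\text{ from a mixed edge on side }\pm. \tag{12}$$

### E. Heavy Edges

An edge is *heavy* if both ends are large.

**Rule 5.** A heavy edge pays each end the amount in (12) if that end is a sponsor, and $G$ otherwise.

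**Lemma 7.** *Heavy edges have nonnegative balance.*

*Proof.* Let the edge be $(S,S')$. By (4),
$$b_e=\tfrac12X^2+\tfrac12X'^2+2(X-\rho)(X'-\rho)+2I(z-\kappa)+I^2\ \ge\ \tfrac12X^2+\tfrac12X'^2+\tfrac\epsilon2I-\nu'^2.$$
Here $\nu'^2<0.002$. Also
$$\tfrac12X^2-\Theta(q)=\tfrac12\sigma^2-\sigma q+(q+\nu')_+^2\ge\rho^2+\sigma\nu'>0.16.$$

If neither end is a sponsor, then $b_e>0.13$ covers both payments. If only one is, say $S$, use $r^+\le X'+\epsilon I$. The balance is at least $0.158+\frac12X'^2-\frac12X'-0.025>0$.

If both are sponsors, it suffices to show
$$r^+(S)+r^-(S')\le0.6+\epsilon I. \tag{13}$$
A sponsor overlaps a gap, so it is not contained in a job, and (11) applies to both. Let $A_1$ be the last end associated with $S$, and $A_2$ the first associated with $S'$. Each term in (13) is at most $0.6$.

If $A_1=A_2$ and both terms are positive, their sum is at most $\ell(A_1)+\epsilon I$ by (7). If $A_1\neq A_2$, then $A_1$ precedes $A_2$. It is then impossible that $S'$ overlaps $A_1$ and $S$ overlaps $A_2$, so one term is at most $\epsilon I$ by (11). This proves (13). ∎

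All edges are now nonnegative, and only the large jobs remain.

### F. Large Jobs

**Lemma 8.** *Sponsors have nonnegative balance.*

*Proof.* Put $r=r^-+r^+$ and $Y=r-q$. By (12) and Rule 5, the sponsor $S$ receives $W\ge r/2+2\Theta(q)$. The function $q/2+2\Theta(q)$ is concave on $[0,\rho]$ and exceeds $-0.007$ at both endpoints. Hence
$$W\ge\begin{cases}Y/2-0.007,&q\ge0,\\ r/2+q^2-2(\nu'-|q|)_+^2,&q<0.\end{cases} \tag{14}$$
In particular, $W\ge Y/2-0.07$ for all $q$.

All ends of sponsored edges, except possibly the first and last, lie in $S$. By (6) and (7),
$$Y\ge\sum_E\ell(E)-\sigma, \tag{15}$$
where the sum is over the distinct ends. The two ends of a single sponsored edge contribute $\sigma+(m-1)\zeta\ge\sigma+\theta\zeta$.

*1) Several sponsored edges.* Each edge after the first adds its right end $E$ to (15). By (8), $\ell(E)\ge\theta\zeta+2\nu$ if $E$ is small, and $\ell(E)\ge\zeta$ if it is large. In either case $\ell(E)\ge\theta\zeta+0.117$. Lemma 6 gives $\ell(E)/2\ge\eta_e+0.07$, and it bounds the first deficit by $\theta\zeta/2$. Thus $W\ge\sum_e\eta_e$.

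*2) One sponsored edge, $q\ge0$.* Here $W\ge\theta\zeta/2-0.007\ge\eta_e$.

*3) One sponsored edge, $q<0$, and case (a) of Lemma 6.* Let $Y_0=\theta\zeta\in[0.1,0.21]$, so that $r\ge(Y_0-|q|)_+$. If $|q|\ge\nu'$, then
$$W\ge q^2+\tfrac12(Y_0-|q|)_+\ge Y_0^2.$$
Otherwise $W\ge Y_0/2-0.021\ge Y_0^2$. In both cases $W\ge\eta_e$.

*4) One sponsored edge $(A,A')$, $q<0$, and case (b).* We claim that
$$r\ge\zeta-\epsilon(\theta+|q|+|\omega|). \tag{16}$$
If $S$ does not contain the gap, one end does not overlap $S$. Then $r\ge\epsilon-z=\zeta-2\nu$, which implies (16). Otherwise $|S\cap A|+|S\cap A'|\le w+X-I$, so (6) and the definition of $\ell$ give
$$r\ge(2-m)(w+z+I-X)-z=\zeta-(2-m)(\theta-q-\omega).$$
This also implies (16). Substituting into (14) and completing the squares in $|q|$ and $|\omega|$, we obtain
$$W+\omega^2\ge\frac\zeta2-\frac{\epsilon\theta}2-\frac{\epsilon^2}8-2\nu'^2>\frac\zeta2-0.17.$$
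Hence $W\ge\eta_e$. ∎

**Lemma 9.** *Every large job $S$ that is not a sponsor can be given a nonnegative balance without making another balance negative.*

*Proof.* Such a job receives at least $G$ from a heavy or plain edge, and at least $-G$ from any other edge by Lemma 5(i). We may therefore assume that $q>0$ and that both its edges are mixed and not plain.

Choose a small job $E_R$ of the other user as follows. If $S^+$ is a host, let $E_R$ be the left end of the edge it hosts. Otherwise let $E_R$ be a small job meeting the gap of $(S,S^+)$. By Lemma 3, $E_R$ meets that gap or lies in the interior of $S$. Choose $E_L$ symmetrically.

On the edge $(S,S^+)$, (7) and (8) give $p+\epsilon I^+\ge\rho-c_S(E_R)$, and similarly on the left. If $E_L\ne E_R$, these two shares sum to at most $X$. Lemma 5(ii) with $\beta=\rho$ then shows that $S$ receives at least
$$\rho(2\rho-X)-q^2=q(\rho-q)\ge0.$$

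Suppose $E_L=E_R=E$. This job cannot meet both gaps, so it lies in the interior of $S$. Its two edges are then light, with hosts $S^-$ and $S^+$. In (10), both shares of $E$ vanish, and the two distances $R$ sum to at least $X-x_E$. Thus $E$ receives at least
$$2\nu X\ge\epsilon\rho^2\ge2G.$$
It has paid nothing, because it is not a host and both its neighbors are small. Transfer $2G$ from $E$ to $S$. Since $E$ lies in only one job, it makes this transfer at most once. ∎

Every balance is now nonnegative, so $\sum_eb_e\ge0$. This proves Theorem 3. ∎

## References

[1] S. Feng and J. Yang, "Precoding and scheduling for AoI minimization in MIMO broadcast channels," *IEEE Trans. Inf. Theory*, 2022; arXiv:2009.00171.

[2] S. Feng, C. Gong, and W. Zhang, "Age of information in MIMO broadcast channels: A finite-state characterization," arXiv:2612.19837, 2026.

[3] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

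[4] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, 2017.

[5] A. Maatouk, M. Assaad, and A. Ephremides, "Minimizing the age of information: NOMA or OMA?" arXiv:1901.03020, 2019.

[6] Q. Wang, H. Chen, Y. Li, and B. Vucetic, "Minimizing age of information via hybrid NOMA/OMA," arXiv:2001.04042, 2020.

[7] E. O. Gamgam, N. Akar, and S. Ulukus, "Minimizing age of information with generate at will status updates and age-agnostic cyclic scheduling," arXiv:2311.18791, 2023.

[8] L. R. Ford and D. R. Fulkerson, *Flows in Networks*. Princeton University Press, 1962.
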